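# Asymptotically optimal bipartite discrimination of independently prepared Bell states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties share $N$ qubit pairs, each prepared independently in a Bell state drawn from a fixed distribution $\mathbf p$, and try to identify all of them by local operations and classical communication (LOCC). Akibue and Kato proved that the optimal success probability tends to $1$ if the entropy of $\mathbf p$ is below one bit, and to $0$ if it is above. For every fixed $\mathbf p$, with two-way communication allowed, we determine both the optimal success probability and the optimal failure probability up to a factor $1+o(1)$. They are given by the total probability of the $2^N$ most likely strings and of the remaining strings, respectively. A main step is to show that the fraction of sets of $2^n$ products of $n$ Bell states that are perfectly distinguishable by LOCC tends to $1$, although no larger set is.

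## I. Introduction

Orthogonal states need not be distinguishable by LOCC. Two orthogonal pure states always are [1], but more than $d$ maximally entangled states of local dimension $d$ never are [2]. Up to this limit, the answer depends on the set. Among products of $n$ Bell states, where $d=2^n$, there are indistinguishable sets of size $d$ [3,4] and of smaller size [5]. Lim recently showed that arbitrary orthogonal maximally entangled states are distinguishable when their number is at most $d^{1/4-o(1)}$ [6].

Akibue and Kato [7] studied the optimal probability $\gamma^{(N)}(\mathbf p)$ of identifying $N$ independently drawn Bell states. They proved that it tends to $1$ if $H(\mathbf p)<1$ and to $0$ if $H(\mathbf p)>1$. The first statement refutes parallel repetition for games with classically communicating players. The second rests on the bound $\gamma^{(N)}\le\beta^{(N)}$ of Bandyopadhyay and Nathanson [8], where $\beta^{(N)}$ is the total probability of the $2^N$ most likely strings.

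The closest lower bound comes from entanglement purification. Ambainis and Gottesman [9] made the parity measurements of the hashing protocol [10] adaptive, and showed that they correct any set of at most $2^{N-2}$ Pauli errors. Their argument carries over to discrimination (Lemma 1 below) and identifies a constant fraction of $2^N$ strings. This settles the exponential rates, but it loses a constant factor in the probabilities.

In this paper we remove that loss. For every fixed $\mathbf p$, we prove that

$$0\le\beta^{(N)}-\gamma^{(N)}\le\varepsilon_N\min\{\beta^{(N)},\,1-\beta^{(N)}\},\qquad \varepsilon_N\to0 .$$

Two difficulties arise. First, nearly every measurement must halve the set of candidates, including the last few, when little freedom remains. Second, a small relative error in an exponentially small failure probability requires the most likely strings to be protected on every branch of the protocol.

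Section II fixes notation, and Section III recalls the upper bound. Section IV constructs the measurement and proves the main result, Theorem 3. Section V applies it to the repeated game, and Section VI concludes. The appendices prove three ingredients of Section IV.

## II. Definitions and notations

Logarithms are to base $2$. Let $V_n=\mathbb F_2^{2n}$ label the $n$-qubit Pauli operators, with symplectic product defined by $\sigma_u\sigma_x=(-1)^{\langle u,x\rangle}\sigma_x\sigma_u$. Put

$$|\Psi_x\rangle=(\mathbb I\otimes\sigma_x)|\Phi\rangle^{\otimes n},\qquad |\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2 .$$

Alice and Bob receive $|\Psi_x\rangle$, $x\in V_N$, with probability $q(x)=\prod_{i=1}^Np_{x_i}$, where $x_i\in\mathbb F_2^2$. The supremum over LOCC measurements of the probability of guessing $x$ is $\gamma^{(N)}(\mathbf p)$. Write $q_{(k)}$ for the $k$th largest value of $q$, counted with multiplicity, and set

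$$\beta^{(N)}(\mathbf p)=\sum_{k=1}^{2^N}q_{(k)} .$$

Our measurements consist of *queries*, as in [9,10]. Given $u\in V_n\setminus\{0\}$, choose a symplectic map $g$ such that $\sigma_{gu}$ is $Z$ on the first qubit, and a Clifford unitary $U$ implementing $g$. The parties apply $\bar U\otimes U$, measure the first pair in the computational basis, and exchange their outcomes. They learn the *answer* $\langle u,x\rangle$ and retain $|\Psi_{\pi_ux}\rangle$, where $\pi_ux\in V_{n-1}$ consists of the last $2n-2$ coordinates of $gx$. Two different labels give the same answer and the same image exactly when their sum is $u$. In that case we say that $u$ *merges* them.

A *list* is a finite family of labels, with repetitions allowed. The two *children* of a list $X$ under $u$ are $(\pi_ux:x\in X,\ \langle u,x\rangle=c)$ for $c=0,1$. A different choice of $g$ changes each child only by an affine symplectic map.

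A list in $V_0$ is *resolvable* if it has at most one member. A list in $V_n$ is resolvable if both of its children under some query are resolvable. Resolvable lists have no repetitions, and their states are perfectly distinguishable by LOCC. Resolvability passes to sublists and is invariant under affine symplectic maps.

A *random descendant* of a list is obtained by making successive uniformly random queries and selecting uniformly random answers. If the earlier queries span $C$, the next one is a nonzero element of $C^\perp/C$. Hence $j$ random queries span a uniformly random $j$-dimensional subspace $C$ with $C\subseteq C^\perp$, called isotropic. The descendant consists of the members lying in a uniformly random coset of $C^\perp$, reduced modulo $C$.

The *additive energy* of a set $S$ is

$$\mathcal E(S)=\#\{(x_1,x_2,x_3,x_4)\in S^4:x_1+x_2=x_3+x_4\}.$$

## III. Upper bound of LOCC measurements

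We recall the argument for the known bound [2,3,8]. Each element $M_x$ of an LOCC measurement has positive partial transpose (PPT). The partial transpose of $|\Psi_x\rangle\langle\Psi_x|$ has norm $2^{-N}$, so

$$\langle\Psi_x|M_x|\Psi_x\rangle\le2^{-N}\operatorname{tr}M_x .$$

These conditional success probabilities lie in $[0,1]$ and sum to at most $2^N$. Therefore

$$\gamma^{(N)}(\mathbf p)\le\beta^{(N)}(\mathbf p).\tag{1}$$

If $\mathbf p$ has at most two nonzero entries, or if its largest entry is repeated, equality holds. It suffices to distinguish the two most likely Bell states on each pair separately. We call every other $\mathbf p$ *nondegenerate*.

## IV. Construction of an LOCC measurement

We begin with the halving argument of [9], adding the requirement that no two candidates are merged.

**Lemma 1.** *For $n\ge6$, every subset of $V_n$ with at most $2^{n-6}$ elements is resolvable.*

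*Proof.* Let $X\subseteq V_i$ have $k$ elements, and put $\hat X(u)=\sum_{x\in X}(-1)^{\langle u,x\rangle}$. The children have sizes $(k\pm\hat X(u))/2$. For uniform nonzero $u$, Parseval's identity and a count of pairs give

$$\mathbb E\,\hat X(u)^2\le k,\qquad \Pr[u\text{ merges two members}]\le\binom k2\Big/(4^i-1).\tag{2}$$

If $k\le2^i$, this probability is less than $1/2$. Some query then merges nothing and satisfies $\hat X(u)^2\le2k$. Each child has size $k'$ with $\sqrt{k'}\le\sqrt{k/2}+1/2$.

By induction, the sets reached in $V_i$ satisfy $\sqrt k\le2^{i/2}/8+1.71$. This is at most $2^{i/2}$ for $i\ge2$, so the process continues. It leaves at most three labels in $V_2$ and at most two in $V_1$. The last query separates them. ∎

For typical sets, no constant factor is lost.

**Theorem 1.** *The probability that a uniformly random $2^n$-element subset of $V_n$ is resolvable tends to $1$ as $n\to\infty$.*

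The proof is a second moment calculation, given in Appendix A. The next lemma, proved in Appendix B, lets us apply it to deterministic sets.

**Lemma 2.** *Let $S_N\subseteq V_N$ satisfy $|S_N|/2^N\to\lambda\in(0,1]$ and $\mathcal E(S_N)=o(8^N)$. Fix $m$. Take a random descendant of $S_N$ in $V_m$, and apply a uniformly random affine symplectic map to it. The multiplicities of the $4^m$ labels converge jointly to independent Poisson variables of mean $\lambda2^{-m}$.*

We now combine these facts while protecting a prescribed subset.

**Theorem 2.** *Let $T_N\subseteq S_N\subseteq V_N$ satisfy $|S_N|=2^N$, $|T_N|\le2^{N-8}$ and $\mathcal E(S_N)=o(8^N)$. There are resolvable sets $S_N'$ with $T_N\subseteq S_N'\subseteq S_N$ and $|S_N'|=(1-o(1))2^N$.*

*Proof.* Fix $0<\epsilon<1/4$. Delete elements outside $T_N$ until a set $S$ of size $\lfloor(1-\epsilon)2^N\rfloor$ remains.

Let $m\ge12$. Call a list in $V_m$ *good* if its set of distinct labels is resolvable and has at least $(1-2\epsilon)2^m$ elements. For a list $X$ in $V_n$, $n\ge m$, let $F(X)$ be the probability that its random descendant in $V_m$ is not good.

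In the Poisson limit of Lemma 2, the number of distinct labels divided by $2^m$ tends in probability to $1-\epsilon$ as $m\to\infty$. Given this number, the set of labels is uniformly distributed. Theorem 1 therefore gives

$$\lim_{m\to\infty}\lim_{N\to\infty}F(S)=0.\tag{3}$$

*Safe queries.* On a branch of the protocol, let $T\subseteq V_n$ be the image of the surviving elements of $T_N$, and put $k=|T|$. Call $u$ *safe* if it merges no members of $T$ and $\hat T(u)^2\le8k$. After a safe query, $\sqrt{k'}\le\sqrt{k/2}+1$. If only safe queries are used, then for $n\ge12$,

$$\sqrt k\le2^{n/2}/16+3.5\le2^{n/2}/8.\tag{4}$$

By (2) and Markov's inequality, the safe queries form a set $\mathcal U$ of density $\tau\ge6/7$ among the $M=4^n-1$ queries.

*The cost of using safe queries.* Let $X$ be the current list, and put $j=n-m\ge1$. Write $F(X)=\mathbb E\,\phi(C)$, where $C$ is a random isotropic subspace of dimension $j$ and $\phi(C)$ is the fraction of cosets of $C^\perp$ whose list is not good. Put $Y=|C\cap\mathcal U|/(2^j-1)$, so that $\mathbb EY=\tau$. The mean of $F$ over a uniformly random safe query and its two children is $\mathbb E[\phi Y]/\tau$.

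The matrix $((-1)^{\langle u,u'\rangle})_{u,u'\in V_n}$ has norm $2^n$. Hence $\mathcal U$ contains at most $(|\mathcal U|^2+(2^n-2)|\mathcal U|)/2$ of the $M(M-3)/2$ ordered pairs of distinct orthogonal queries. This fraction is at most $\tau^2+2^{1-n}$. Two distinct random nonzero elements of $C$ form a uniformly random such pair, so

$$\operatorname{Var}Y\le(2^j-1)^{-1}+2^{1-n}\le4\cdot2^{-j}.$$

We have both $\mathbb E[\phi Y]\le F(X)$ and $\mathbb E[\phi Y]\le\tau F(X)+\sqrt{\operatorname{Var}Y}$. Thus, for some safe query, the mean of $F$ over the two children is at most

$$\min\{\tfrac76F(X),\ F(X)+3\cdot2^{-j/2}\}.\tag{5}$$

*The protocol.* Use such a query on every branch until $m$ pairs remain. Apply the second bound in (5) for $j>J$ and the first for $j\le J$. Among the $2^{N-m}$ resulting lists, the fraction that are not good is at most

$$(7/6)^J\big(F(S)+8\cdot2^{-J/2}\big).$$

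Since $7/6<\sqrt2$, Eq. (3) makes this less than $\epsilon$ when we choose $J$, then $m$, and then $N$ sufficiently large.

In a good list, keep one member for each distinct label, choosing the member from $T_N$ whenever there is one. In any other list, keep only the members from $T_N$; these are resolvable by (4) and Lemma 1. The retained elements form a resolvable set that contains $T_N$ and has size at least $(1-\epsilon)(1-2\epsilon)2^N$. As $\epsilon$ was arbitrary, the theorem follows. ∎

The independence of the Bell states enters only through the following lemma, proved in Appendix C.

**Lemma 3.** *Let $\mathbf p$ be nondegenerate, and let $S_N$ consist of $2^N$ most likely labels. Then $\mathcal E(S_N)=o(8^N)$. Moreover, there is $c(\mathbf p)>0$ such that $q_{(2^{N+1})}\ge c(\mathbf p)\,q_{(2^{N-8})}$ for all $N\ge8$.*

**Theorem 3.** *For every fixed probability vector $\mathbf p$ on the four Bell states, there is a sequence $\varepsilon_N\to0$ such that*

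$$0\le\beta^{(N)}(\mathbf p)-\gamma^{(N)}(\mathbf p)\le\varepsilon_N\min\{\beta^{(N)}(\mathbf p),\,1-\beta^{(N)}(\mathbf p)\}.$$

*This performance is achieved by $N$ adaptive queries.*

*Proof.* By Section III, we may assume that $\mathbf p$ is nondegenerate. Apply Theorem 2 to the $2^N$ most likely labels, with $T_N$ the first $2^{N-8}$ of them. Only $o(2^N)$ labels are lost, and none lies in $T_N$. Hence

$$\beta^{(N)}-\gamma^{(N)}\le o(2^N)\,q_{(2^{N-8})}.$$

Both $\beta^{(N)}$ and $1-\beta^{(N)}$ are at least $2^Nq_{(2^{N+1})}$. Lemma 3 and (1) complete the proof. ∎

## V. Value of the repeated game

In the game of [7], a referee distributes a Bell state drawn from $\mathbf p$, and two classically communicating players win by naming it. Its $N$-fold parallel repetition has value $\gamma^{(N)}(\mathbf p)$.

The quantity $\beta^{(N)}(\mathbf p)$ is the optimal probability of recovering $N$ classical samples of $\mathbf p$ from an $N$-bit description. By Theorem 3, the separated players asymptotically match an encoder who sees the whole string, in both winning and losing probability. Classical source coding asymptotics therefore transfer to the game together with their leading constant factors.

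In particular, suppose that $\mathbf p$ has at least three nonzero entries. The source coding exponents [11] and the normal approximation [12] give

$$
\begin{aligned}
-\tfrac1N\log(1-\gamma^{(N)})&\to\min_{H(\mathbf r)\ge1}D(\mathbf r\|\mathbf p)&&\text{if }H(\mathbf p)<1,\\
\gamma^{(N)}&\to\tfrac12&&\text{if }H(\mathbf p)=1,\\
-\tfrac1N\log\gamma^{(N)}&\to\min_{H(\mathbf r)\le1}D(\mathbf r\|\mathbf p)&&\text{if }H(\mathbf p)>1,
\end{aligned}
$$

where $D$ is the relative entropy. These three coarser statements also follow from Lemma 1 and (1). Theorem 3 supplies the constant factors.

The fixed stabilizer measurements of [7] do not always reach even the first exponent. Take $\mathbf p=(1-3\delta,\delta,\delta,\delta)$. Every $N$-dimensional isotropic subspace of $V_N$ contains a nonzero label acting on at most $N/3+3$ qubits [13]. Splitting it in half gives two labels that the measurement confuses, each acting on at most $N/6+2$ qubits. Its error exponent is thus at most $\frac16\log(1/\delta)+O(1)$ as $\delta\to0$. On the other hand, $H(\mathbf r)\ge1$ forces $1-r_{00}>0.18$, so the optimal exponent is at least $0.18\log(1/\delta)-2$.

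## VI. Conclusion and discussion

For every fixed distribution on the Bell states, we have found the optimal success and failure probabilities up to a factor $1+o(1)$. Since (1) holds for all PPT measurements, neither separable nor PPT measurements improve on two-way LOCC at this precision.

The proof gives no rate for $\varepsilon_N$, no uniformity in $\mathbf p$, and no efficient rule for choosing the queries. We do not know whether (1) is an equality for all large $N$, or whether Theorem 3 extends to other ensembles of maximally entangled states.

## Appendix A: Resolvability of random sets

We prove Theorem 1 by constructing a probability density on resolvable lists whose second moment has upper limit at most $e^{1/2}$. Throughout, put

$$K=2^{n-1},\qquad M=4^n-1,\qquad L=4^{n-1}-1,\qquad b=\binom{2K}{K}4^{-K}.$$

For $n\ge3$ we have $1/b\le1.3\cdot2^{n/2}$.

### 1. The density and its Fourier coefficients

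Define densities $h_n$ on $V_n^{2^n}$, relative to the uniform measure, as follows. Set $h_0=1$. For $I=\{i:\langle u,x_i\rangle=1\}$, let

$$h_{n,u}(x)=b^{-1}h_{n-1}(\pi_ux_I)\,h_{n-1}(\pi_ux_{I^c})$$

if $|I|=K$, and let $h_{n,u}(x)=0$ otherwise. Put $h_n=\mathbb E_{u\ne0}h_{n,u}$.

By induction, $h_n$ has mean $1$ and is supported on resolvable lists. It is invariant under permutations of the entries and under a common affine symplectic map. Write

$$\hat h_n(w)=\mathbb E_x\,h_n(x)(-1)^{\sum_i\langle w_i,x_i\rangle},\qquad a_n=\mathbb Eh_n^2=\sum_w\hat h_n(w)^2 .$$

We call $\hat h_n(w)^2$ the *weight* of $w$. It vanishes unless $\sum_iw_i=0$. The *rank* $r(w)$ is the dimension of the span of the entries.

The coefficient $\hat h_{n,u}(w)$ vanishes unless every $w_i$ lies in $u^\perp$. Identify a complement of $u$ in $u^\perp$ with $V_{n-1}$, and write $w_i=v_i+\epsilon_iu$. Then

$$\hat h_{n,u}(w)=\mathbb E_I\,(-1)^{\sum_{i\in I}\epsilon_i}\,\hat h_{n-1}(v_I)\hat h_{n-1}(v_{I^c}),\tag{A1}$$

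where $I$ is a uniformly random $K$-subset of the $2K$ indices. Define

$$G(v)=\mathbb E_I\,\hat h_{n-1}(v_I)\hat h_{n-1}(v_{I^c}),\qquad \Sigma(v)=\mathbb E_I\,\hat h_{n-1}(v_I)^2\hat h_{n-1}(v_{I^c})^2 .$$

Parseval's identity in $\epsilon$ gives $\sum_\epsilon\hat h_{n,u}(w)^2=\Sigma(v)/b$.

Let $\mathcal C(v)=\{(\langle t,v_i\rangle)_i:t\in V_{n-1}\}$, a space of dimension $r(v)$. If $\epsilon\in\mathcal C(v)$, then $r(w)=r(v)$. In this case $\hat h_{n,u}(w)=G(v)$, because only sets with $\sum_{i\in I}v_i=0$ contribute to (A1). If $\epsilon\notin\mathcal C(v)$, then $r(w)=r(v)+1$.

For a set $J$ of $\ell$ indices, put $\kappa(\ell)=\mathbb E_I(-1)^{|I\cap J|}$. This is zero for odd $\ell$, and $\kappa(2j)=(-1)^j\binom Kj/\binom{2K}{2j}$. For $n\ge3$ and $0<\ell<2K$,

$$\kappa(\ell)\le\bar\kappa:=\frac3{(2K-1)(2K-3)} .$$

Since $\Pr_I[\sum_{i\in I}v_i=0]=2^{-r(v)}\sum_{c\in\mathcal C(v)}\kappa(|c|)$, Cauchy–Schwarz gives

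$$G(v)^2\le\Big(2^{-r(v)}\big(1+\mathbf 1[\text{all }v_i\ne0]\big)+\bar\kappa\Big)\Sigma(v).\tag{A2}$$

We use two bounds for the average over $u$. At most a fraction $2^{-r(w)}$ of the queries are orthogonal to every $w_i$, so

$$\hat h_n(w)^2\le2^{-r(w)}\,\mathbb E_u\hat h_{n,u}(w)^2.\tag{A3}$$

Next, let $\mu\ge0$ depend only on the rank and the number of nonzero entries. Then, for any fixed $u$,

$$\sum_w\mu\,\hat h_n^2\le\frac{2^n\sum_v\mu\,G^2+\sum_w\mu\,\hat h_{n,u}^2}{2^n+1}.\tag{A4}$$

This is an instance of the Hoffman–Lovász eigenvalue bound [14]. To prove it, consider the positive semidefinite matrix $Q_{uu'}=\sum_w\mu\,\hat h_{n,u}\hat h_{n,u'}$. Its diagonal is constant. If $\langle u,u'\rangle=1$, then (A1), with complement $\{u,u'\}^\perp$, gives $Q_{uu'}=\sum_v\mu\,G^2$. The matrix

$$P_{uu'}=2^n\delta_{uu'}-(-1)^{\langle u,u'\rangle}-\frac1{2^n-1}\qquad(u,u'\ne0)$$

annihilates the constant vector. It is positive semidefinite, because the sign matrix has norm at most $2^n$. Expanding $\operatorname{tr}(PQ)\ge0$ gives (A4).

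### 2. Recursive bounds

Define

$$A_n=\sum_{r(w)=1}\hat h_n^2,\qquad B_n=\sum_{r(w)\ge2}\hat h_n^2,\qquad D_n=\sum_{r(w)\ge2}2^{-r(w)}\hat h_n^2 ,$$

so that $a_n=1+A_n+B_n$. Below, $A,B,D$ denote the values at $n-1$.

*Rank one.* The coefficient of a tuple of rank one depends only on its number $\ell$ of nonzero entries. Denote it by $\eta_n(\ell)$, and set $\eta_n(0)=1$. One query lies in the span of the tuple, and $2L$ others are orthogonal to it. By (A1), for $\ell\ge1$,

$$\eta_n(\ell)=\frac1M\left[\kappa(\ell)+2L\sum_i\frac{\binom Ki\binom K{\ell-i}}{\binom{2K}\ell}\eta_{n-1}(i)\eta_{n-1}(\ell-i)\right].\tag{A5}$$

In particular $\eta_n(2)=-1/M$, and hence

$$A_n=\frac{2^{n-1}}{2^n+1}+\nu_n^2,\qquad \nu_n^2:=M\sum_{\ell\ge4}\binom{2K}\ell\eta_n(\ell)^2.\tag{A6}$$

Split (A5) into three parts, measured in the norm defining $\nu_n$, and use $4L<M$.

- The term $\kappa(\ell)$ has squared norm at most $(1/b-1)/M$, by Parseval's identity.
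- The terms $i\in\{0,\ell\}$ have squared norm at most $\nu_{n-1}^2/4$, since $\binom K\ell/\binom{2K}\ell\le1/16$.
- The other terms have squared norm at most $A^2/L$, by Cauchy–Schwarz. This is the total product weight of pairs of rank-one tuples with the same span.

Thus

$$\nu_n\le\sqrt{(1/b-1)/M}+\nu_{n-1}/2+A/\sqrt L.\tag{A7}$$

*Higher ranks.* Summing a symmetric function against $\Sigma$ amounts to summing over pairs $(v',v'')$ with weight $\hat h_{n-1}(v')^2\hat h_{n-1}(v'')^2$. Let the two spans have dimensions $r',r''$ and an intersection of size $k$. The joint rank $r$ satisfies $2^{-r}=2^{-r'-r''}k$. By invariance we may apply a random symplectic map to $v''$, which gives

$$\mathbb E(k-1)=(2^{r'}-1)(2^{r''}-1)/L.\tag{A8}$$

Put

$$y=\frac A2+D,\qquad Z_1=y^2+\frac{(A/2+B)^2}L,\qquad Z_2=\frac{(A+D)^2}{16}+\frac{(2A+B)D}L .$$

By (A8), the weighted sum of $2^{-r}$ over pairs with $v',v''\ne0$ is at most $Z_1$.

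The weighted sum of $4^{-r}$ over such pairs with $r\ge2$ is at most $Z_2$. Indeed, the terms $4^{-r'-r''}$ sum to at most $(A+D)^2/16$. There is no excess when $r'=r''=1$ and $r=2$. In the other cases, (A8) and $k+1\le2^{\min(r',r'')}+1$ bound the excess by

$$4^{-r'-r''}\,\mathbb E(k^2-1)\le2^{-\max(r',r'')}/L .$$

Now apply (A2), noting that its indicator vanishes if $v'=0$ or $v''=0$. For $n\ge3$,

$$
\begin{aligned}
\sum_{r(v)\ge2}G^2&\le E_1:=2D+2Z_1+\bar\kappa\big(2B+(A+B)^2\big),\\
\sum_{r(v)\ge2}2^{-r(v)}G^2&\le E_2:=D/2+2Z_2+\bar\kappa(2D+Z_1).
\end{aligned}
$$

For a fixed $v$ of rank $r$, the values $\hat h_{n,u}(w)^2$ total $2^rG^2$ at rank $r$ and $\Sigma/b-2^rG^2$ at rank $r+1$. Consequently

$$\sum_{r(w)\ge2}2^{-r(w)}\hat h_{n,u}^2\le\Delta:=\frac{E_1}2+\frac{2y+Z_1}{2b}.$$

Equations (A3) and (A4) yield

$$B_n\le\Delta,\qquad D_n\le\frac{2^nE_2+\Delta}{2^n+1}.\tag{A9}$$

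The right-hand sides are increasing in $A$, $B$ and $D$.

### 3. Initial values and uniform bounds

We have $h_1=\frac43\mathbf 1[x_1\ne x_2]$. On four distinct labels, $h_2$ is therefore $128/405$ times the number of queries that split them evenly without merging. The four-element subsets of $V_2$ fall into the following classes.

- There are $60$ cosets of isotropic planes, each with $12$ such queries.
- There are $80$ cosets of other planes, each with $9$.
- There are $1680$ affinely independent sets, each with six evenly splitting queries. Let $z$ be the nonzero vector orthogonal to all differences. For $1440$ sets, $z$ is a difference, and one of the six queries merges. For the other $240$, $z$ is the sum of all four labels, and all six merge.

It follows that

$$a_2=\frac{24}{16^4}\Big(\frac{128}{405}\Big)^2(60\cdot12^2+80\cdot9^2+1440\cdot5^2)=\frac{2272}{1215}.$$

Equation (A5) gives $\eta_2(4)=1/9$. Hence $A_2=79/135$, $B_2=346/1215$ and $D_2\le B_2/4$. It also gives

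$$63\,\big(\eta_3(4),\eta_3(6),\eta_3(8)\big)=\big(\tfrac{131}{525},-\tfrac5{21},\tfrac{37}{27}\big),$$

so $\nu_3^2<1/8$ and $A_3<0.57$.

The table lists upper bounds. Every entry not just computed follows from (A6), (A7) and (A9) by substituting the preceding row and rounding upward.

| $n$ | $\nu_n$ | $A_n$ | $B_n$ | $D_n$ |
|---|---|---|---|---|
| 2 | 0.44 | 0.59 | 0.29 | 0.08 |
| 3 | 0.36 | 0.57 | 2.0 | 0.35 |
| 4 | 0.38 | 0.62 | 5.4 | 0.64 |
| 5 | 0.31 | 0.59 | 12.3 | 0.92 |
| 6 | 0.23 | 0.55 | 23.1 | 1.12 |
| 7 | 0.16 | 0.53 | 37.9 | 1.21 |
| 8 | 0.11 | 0.52 | 55.9 | 1.21 |

For every $n\ge8$,

$$\nu_n\le0.11,\qquad A_n\le0.52,\qquad B_n\le4\cdot2^{n/2},\qquad D_n\le1.21.\tag{A10}$$

To see this, let $n\ge9$ and assume the bounds at $n-1$. Then $y\le1.47$, $Z_1\le2.3$, $Z_2\le0.19$, $E_1\le8$ and $E_2\le1$. Hence $\Delta\le4+3.41\cdot2^{n/2}\le4\cdot2^{n/2}$ and $D_n\le1+4\cdot2^{-n/2}<1.21$. The first two bounds follow from (A7) and (A6).

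### 4. The limit

By (A7), $\nu_n\to0$, and so $A_n\to1/2$. By (A9) and (A10), $D_*=\limsup D_n$ satisfies

$$D_*\le D_*/2+(1/2+D_*)^2/8 .$$

Together with $D_*\le1.21$, this forces $D_*<0.09$. Thus $\limsup y<0.34$, and (A9) gives $a_n\le0.53\cdot2^{n/2}$ for large $n$.

Apply (A4) with $\mu=\mathbf 1[r\ge2]$. For large $n$,

$$B_n\le E_1+\frac{a_{n-1}^2}{b(2^n+1)}\le E_1+\frac{a_{n-1}}2 .$$

Hence $a_n$ is bounded. The first inequality then gives $\limsup B_n\le2(0.09)+2(0.34)^2<1/2$. For $0\le\mu\le1$, Eq. (A4) becomes

$$\sum_w\mu\,\hat h_n^2\le\sum_v\mu\,G^2+o(1).\tag{A11}$$

Let $\omega_n$ be the total weight of tuples with no zero entry. Then $\omega_n\le B_n+\nu_n^2$ for $n\ge2$, so $\limsup\omega_n<1/2$. Since $G^2\le\Sigma$, Eq. (A11) gives $\omega_n\le\omega_{n-1}^2+o(1)$. Therefore $\omega_n\to0$.

For $0<\rho\le1$, put $R_n(\rho)=\sum_w\rho^{r(w)}\hat h_n^2$. By (A11) and (A2),

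$$R_n(\rho)\le\sum_v(\rho/2)^{r(v)}\Sigma(v)+o(1)\le R_{n-1}(\rho/2)^2+o(1).$$

In the last step, the pairs whose spans intersect nontrivially contribute at most $2a_{n-1}^2/L$, by (A8) and $k\le2(k-1)$.

Thus $R_*=\limsup R_n$ satisfies $R_*(\rho)\le R_*(\rho/2)^2$ and $R_*(\rho)\le1+\rho/2+\rho^2$. Iterating,

$$\limsup a_n=R_*(1)\le\lim_{j\to\infty}(1+2^{-j-1}+4^{-j})^{2^j}=e^{1/2}.$$

By Cauchy–Schwarz, $2^n$ independent uniform labels are resolvable with probability at least $1/a_n\ge e^{-1/2}-o(1)$. They are distinct with probability $\prod_{i<2^n}(1-i4^{-n})\to e^{-1/2}$. Resolvability implies distinctness, so its conditional probability given distinctness tends to $1$. This proves Theorem 1. ∎

## Appendix B: Poisson limit of descendants

We prove Lemma 2. Write $S=S_N$ and $V_N=V_m\oplus V_{N-m}$, and fix a maximal isotropic subspace $C_0$ of the second summand. Let $g$ be a uniformly random affine symplectic map of $V_N$. The multiplicities in the lemma are distributed as $|\{x\in S:gx\in y+C_0\}|$, $y\in V_m$.

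By the method of factorial moments, it suffices to show that for fixed $y_1,\dots,y_t\in V_m$, not necessarily distinct,

$$\sum_{\substack{x_1,\dots,x_t\in S\\ \text{distinct}}}\Pr[gx_i\in y_i+C_0\text{ for all }i]\to(\lambda2^{-m})^t.\tag{B1}$$

Let $\Gamma(x)$ consist of the $s=\binom{t-1}2$ bits $\langle x_i+x_1,x_j+x_1\rangle$, $2\le i<j\le t$. By Witt's extension theorem, the affinely independent tuples with a given $\Gamma$ form one orbit. Choosing their entries successively shows that it has size $(1+o(1))4^{Nt}2^{-s}$.

Every tuple in $\prod_i(y_i+C_0)$ has $\Gamma=\Gamma(y)$, and $(1-o(1))2^{(N-m)t}$ of them are affinely independent. For affinely independent $x$, the probability in (B1) is therefore

$$(1+o(1))\,2^{s-(N+m)t}\,\mathbf 1[\Gamma(x)=\Gamma(y)].\tag{B2}$$

Next consider tuples of distinct labels with a maximal affinely independent subtuple of size $r<t$. Each has probability $O(2^{-Nr})$, by (B2) for that subtuple. The subtuple determines the other entries up to $O(1)$ choices, and one of them is a sum of at least three of its members. Uniformly in $z$, Cauchy–Schwarz gives

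$$\#\{(x,x')\in S^2:x+x'+z\in S\}\le\sqrt{|S|\,\mathcal E(S)}=o(4^N).$$

There are thus $o(2^{Nr})$ such tuples, and they contribute $o(1)$ to (B1).

It remains to show that $\Gamma(x)$ is asymptotically uniform for uniform $x\in S^t$. Take a nontrivial character of $\Gamma$, involving the entry $(i,j)$, and fix all labels except $x_i,x_j$. The character becomes $\pm(-1)^{\langle x_i+z,x_j+z'\rangle}$ for some $z,z'$. We bound its sum by Hölder's inequality, as in Bourgain's two-source extractor [15]:

$$\sum_{x\in S}|\hat S(x+z)|\le|S|^{3/4}\Big(\sum_u\hat S(u)^4\Big)^{1/4}=|S|^{3/4}\big(4^N\mathcal E(S)\big)^{1/4}=o(4^N).$$

Every nontrivial character therefore has mean $o(1)$. Hence $(1+o(1))2^{-s}|S|^t$ affinely independent tuples satisfy $\Gamma(x)=\Gamma(y)$. With (B2), this proves (B1). ∎

## Appendix C: The most likely labels

We prove Lemma 3.

*Additive energy.* For $s>0$, let $\mathbf p_s$ be the probability vector proportional to $(p_x^s)_x$. Its entropy decreases continuously and strictly from at least $\log3$ to $0$. Choose $s_0$ with $H(\mathbf p_{s_0})=1$.

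The convolution $\mathbf p_{s_0}*\mathbf p_{s_0}$ on $\mathbb F_2^2$ is a mixture of translates of $\mathbf p_{s_0}$. These translates differ, since the largest entry is unique. Strict concavity gives $H(\mathbf p_{s_0}*\mathbf p_{s_0})>1$. Fix $\alpha>1$ for which the Rényi entropy $H_\alpha$ of this convolution also exceeds $1$.

Let $0<s<s_0$ and $\delta>0$. The set $S_N$ also consists of $2^N$ most likely labels for $\mathbf p_s^{\otimes N}$. Since $H(\mathbf p_s)>1$, the asymptotic equipartition property shows that, for large $N$, each member has $\mathbf p_s^{\otimes N}$-probability at least $2^{-N(H(\mathbf p_s)+\delta)}$. For every $z$, Hölder's inequality then gives

$$
\begin{aligned}
\#\{(x,x')\in S_N^2:x+x'\in S_N+z\}
&\le2^{2N(H(\mathbf p_s)+\delta)}\,(\mathbf p_s*\mathbf p_s)^{\otimes N}(S_N+z)\\
&\le2^{2N(H(\mathbf p_s)+\delta)-N(1-1/\alpha)(H_\alpha(\mathbf p_s*\mathbf p_s)-1)} .
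\end{aligned}
$$

For $s$ close to $s_0$ and $\delta$ small, this is $o(4^N)$. Summing over $z\in S_N$ gives $\mathcal E(S_N)=o(8^N)$.

*Ratio of probabilities.* Let $\theta$ be the smallest nonzero entry of $\mathbf p$ divided by the largest. Let $T$ consist of $k\le2^{N+1}$ most likely labels, where $N\ge8$. By the Loomis–Whitney inequality [16], deleting a suitable one of the $N$ letters leaves at least $k^{1-1/N}$ distinct strings.

Restore that letter in every way allowed by the support of $\mathbf p$. This gives at least $3k^{1-1/N}\ge1.3k$ labels, each of probability at least $\theta q_{(k)}$. Thus $q_{(\lceil1.3k\rceil)}\ge\theta q_{(k)}$. Since $1.3^{24}>2^9$, iteration gives $q_{(2^{N+1})}\ge\theta^{24}q_{(2^{N-8})}$. ∎
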